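# Worst Case Residual Ratios in Noise and the SNR Cost of Statistics Oblivious OMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual ratio rules operate orthogonal matching pursuit (OMP) without knowledge of the sparsity or the noise variance. They interpret a sharp drop in the residual norm as evidence of signal. This article asks how sharp a drop noise alone can cause. Let $RR(k)$ be the ratio of consecutive residual norms for an $n\times p$ design. The bound underlying these rules asserts that, in noise, $(n-k)\log(1/RR(k))$ is $O(\log p)$ for every design. We show that this is false. For $1\ll k\ll n$ and under a mild condition on $p$, the worst case value is $(1+o(1))\,k\log(p/k)$, which is also the most that exhaustive subset search can produce. Forward stepwise regression attains the same order in a wide range of dimensions. We then determine the worst case signal to noise ratio (SNR) required by three existing rules on incoherent matrices with $p=n^a$, $1<a\le3$. Thresholding at a fixed level fails however high the SNR is, minimization needs an SNR of $(p/n)^{2+o(1)}$, and adaptive thresholding with exponent $q$ needs $(p/n)^{(1+o(1))n/q}$. With a corrected threshold, any diverging SNR suffices for the adaptive rule. We also prove the original bound for i.i.d. Gaussian designs.

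## I. Introduction

Let an observation $y\in\mathbb R^n$ follow the linear model
$$y=X\beta+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is known and $p\ge n\ge8$. The columns $X_j$ have unit norm unless stated otherwise. The goal is to find the support $\mathcal S$ of $\beta$ when neither $k_0=|\mathcal S|$ nor $\sigma^2$ is known. One approach runs a greedy algorithm far past $k_0$ steps and locates the end of the signal from the residual norms. Most of these steps only fit noise, so the approach depends on how a greedy algorithm behaves on noise. That behaviour is the subject of this article.

### A. Notations used

$X_J$ is the submatrix with columns in $J$, and $P_J$ projects onto its span. $\|\cdot\|$ is the Euclidean norm and logarithms are natural. The coherence of $X$ is $\max_{i\ne j}|X_i^TX_j|$. The restricted isometry constant (RIC) $\delta_k$ is the largest operator norm of $X_J^TX_J-I$ over $|J|\le k$. We write $\beta_{\min}=\min_{j\in\mathcal S}|\beta_j|$ and $\mathrm{SNR}=\|X\beta\|^2/(n\sigma^2)$. $F_k$ is the distribution function of the $\mathrm{Beta}(\frac{n-k}2,\frac12)$ law. "Whp" means with probability tending to one.

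### B. Greedy algorithms on noise

Kallummil and Kalyani developed residual ratio thresholding (RRT) in [2] and extended it in [3]. In [1] they proposed residual ratio minimization (RRM) and RRT with adaptation (RRTA). They showed that both are high SNR consistent, meaning that the error probability vanishes as $\sigma\to0$ for fixed $X$ and $\beta$. These analyses rest on a lower bound for the residual ratios in noise, stated for every matrix. That bound accounts for the candidates at the current step, but not for the earlier selections.

The max-$|t|$ test of Buja and Brown [4] for forward stepwise regression makes the same omission. In the simulations of [5, Sec. 6.3], the omission makes the test more conservative as the path lengthens. Exact tests that condition on the selections were given in [5], [6].

Post-selection inference [7], [8] instead protects against every selection rule. A counting argument bounds the squared $t$-statistics of all submodels of size $k$ by about $2k\log(p/k)$ [8, Lemma 2.4]. The lower bounds in [7], [8] let an adversary choose the submodel after seeing the noise. They do not show that a greedy algorithm would choose it, and we know of no such result.

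### C. Contribution of this article

We construct deterministic matrices on which OMP attains the counting bound, including its leading constant (Theorem 1). A different construction gives the same order for orthogonal least squares (OLS), that is, forward stepwise regression (Theorem 2).

The OMP construction can be hidden inside a matrix of arbitrarily small coherence (Theorem 3). This disproves several guarantees in [1]–[3] and yields the true worst case SNR requirements of RRT, RRM and RRTA (Theorem 4). The consistency theorems of [1] survive. Theorem 5 gives two settings in which noise cannot cause such large drops.

### D. Organization of this article

Section II describes the algorithms and the counting bound. Section III states the results and Section IV gives explicit examples. The proofs are in the appendices.

## II. Residual ratio rules and the counting bound

| Table I: OMP and OLS |
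|---|
| **Start:** $\mathcal S_0=\emptyset$ and $r^0=y$. |
| **OMP selection:** $t_k$ maximizes $\lvert X_j^Tr^{k-1}\rvert$. |
| **OLS selection:** $t_k$ maximizes $\lvert X_j^Tr^{k-1}\rvert/\lVert(I-P_{\mathcal S_{k-1}})X_j\rVert$, with $0/0=0$. |
| **Update:** $\mathcal S_k=\mathcal S_{k-1}\cup\{t_k\}$ and $r^k=(I-P_{\mathcal S_k})y$. |

As in [1], the algorithm runs for $k_{\max}=\lfloor(n+1)/2\rfloor$ steps, and $RR(k)=\|r^k\|/\|r^{k-1}\|$. If all correlations vanish, it halts and the later ratios are set to one. Results refer to OMP unless OLS is named.

Let $k_{\min}$ be the least $k$ with $\mathcal S\subseteq\mathcal S_k$, or $\infty$ if there is none. Steps after $k_{\min}$ fit only noise.

**Definition 1.** The *depth* of step $k$ is $L(k)=(n-k)\log(1/RR(k))$.

The squared $t$-statistic of the entering variable is $(n-k)(RR(k)^{-2}-1)$. It is asymptotic to $2L(k)$ when $L(k)=o(n)$.

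For $0<\alpha<1$, define two thresholds by
$$F_k\big(\Gamma^\alpha(k)^2\big)=\frac{\alpha}{k_{\max}(p-k+1)},\qquad F_k\big(\tilde\Gamma^\alpha(k)^2\big)=\frac{\alpha}{k_{\max}\,k\binom pk}.$$
The rules of [1], [2] use the first threshold and output $\mathcal S_{\hat k}$.

- RRT takes $\hat k=\max\{k:RR(k)<\Gamma^\alpha(k)\}$.
- RRM takes $\hat k=\arg\min_kRR(k)$.
- RRTA is RRT at the level $\alpha^*=\min(\alpha_0,\min_kRR(k)^q)$, for fixed $\alpha_0\in(0,1)$ and $q>0$.

The following is asserted for every $X$ in [2, Theorem 2], [1, Lemma 2] and [3, Theorem 1]:
$$\mathbb P\big(RR(k)>\Gamma^\alpha(k)\ \text{for all}\ k_{\min}<k\le k_{\max}\big)\ge1-\alpha.\tag{1}$$
The next lemma translates the threshold into a depth.

**Lemma 1.** For $0\le x\le1$, $x^{n-k}/(2n)\le F_k(x^2)\le x^{n-k}$. Consequently,
$$L(k)>\log(k_{\max}p/\alpha)\ \Longrightarrow\ RR(k)<\Gamma^\alpha(k)\ \Longrightarrow\ L(k)>\log(1/\alpha).\tag{2}$$

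Thus (1) claims that noise produces depths of order $\log p$ at most. The standard counting argument [7], [8] gives a much weaker bound.

**Lemma 2.** For OMP or OLS, every $X$, $\beta$, $\sigma$, and $0<x<1$,
$$\mathbb P\big(k>k_{\min},\ RR(k)\le x\big)\le k\binom pkF_k(x^2).\tag{3}$$
Hence (1) holds with $\tilde\Gamma^\alpha$ in place of $\Gamma^\alpha$. Also, with probability at least $1-\alpha$,
$$L(k)\le k\log(ep/k)+\log(n^2/\alpha)\quad\text{for all }k_{\min}<k\le k_{\max}.\tag{4}$$

*Proof.* Both lemmas are proved in Appendix A. ∎

The proof of Lemma 2 does not use greediness. It also covers a search over all supports of size $k$ for the smallest ratio.

## III. Worst case residual ratios

### A. Arbitrary matrices

**Theorem 1.** Let $\beta=0$. Suppose that $k\to\infty$, $k\le k_{\max}$ and $\log(p/k)/\log\log k\to\infty$. There are deterministic matrices for which, whp,
$$L(k)\ge(1-o(1))\Big(1-\frac kn\Big)\,k\log\frac pk .$$

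*Proof.* See Appendices B and C. ∎

By (3) and Lemma 1, every matrix has $L(k)\le k\log(ep/k)+2\log k$ whp. So the worst case depth is $(1+o(1))\,k\log(p/k)$ when $k=o(n)$. For larger $k$, the two bounds differ by a factor of at most $2+o(1)$.

The construction divides the columns into groups of nearly parallel vectors. Selecting from a group removes little energy. However, the choice within the group records about $\log(p/k)$ nats on a part of the noise that has not been fitted. Links between consecutive groups combine these records into a single direction, and the last step removes that direction at once.

This construction does not work for OLS, which immediately exploits differences between nearly parallel columns. A second construction gives the same order of depth.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $\beta=0$, $k\to\infty$ and $\min\{n/k,\log(p/k)\}\ge C\log k$. There are deterministic matrices on which OLS has, whp,
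$$L(k)\ge c\min\{n,\ k\log(p/k)\}.$$

*Proof.* See Appendix D. ∎

By Lemma 2 this order is optimal when $k\log(p/k)\le n$. In that range the Bonferroni test at step $k$ rejects the true null whp. So does the unconditional max-$|t|$ test, whose critical value is no larger.

### B. Incoherent matrices and the required SNR

Throughout this subsection, fix $k_0\ge1$, $0<\mu\le1/(2k_0^{3/2})$ and $1<a\le3$. Let $p=\lfloor n^a\rfloor$ with $n\to\infty$, and let $\beta$ have fixed nonzero entries on $\mathcal S=\{1,\dots,k_0\}$.

Let $\mathcal M_n$ be the set of $n\times p$ matrices with coherence at most $\mu$. Each has $\delta_{k_0+1}\le k_0\mu<1/\sqrt{k_0+1}$, so it meets the matrix hypothesis of [1], [2].

**Theorem 3.**

1) For large $n$ and every $X$, with probability at least $1-1/n$,
$$RR(k)\ge\frac n{6p}\quad\text{for all }k_{\min}<k\le k_{\max}.$$

2) There are matrices $X^*\in\mathcal M_n$ and events $\mathcal E_n$, determined by $w/\sigma$ and with $\mathbb P(\mathcal E_n)\to1$, such that on $\mathcal E_n\cap\{\|w\|<\beta_{\min}/2\}$,
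$$\mathcal S_{k_0}=\mathcal S\qquad\text{and}\qquad RR(k_{\max})\le\frac{2n}{p}\log^3n.$$

*Proof.* See Appendix E. ∎

For a given rule and a prescribed SNR, let $PE^*=\sup_{X\in\mathcal M_n}\mathbb P(\hat{\mathcal S}\ne\mathcal S)$. OMP with known $k_0$ has $PE^*\to0$ whenever $\mathrm{SNR}\to\infty$ [9]. The oblivious rules need much more.

**Theorem 4.** Suppose that $\mathrm{SNR}\to\infty$ with $n$, and fix $\theta\in(0,1)$.

1) RRT has $PE^*\to1$ whenever $\log(1/\alpha)=O(n)$, however fast the SNR grows.

2) RRM has $PE^*\to0$ if $\mathrm{SNR}/(p/n)^2\to\infty$. It has $PE^*\to1$ if $\mathrm{SNR}=o\big((p/n)^2/\log^6n\big)$.

3) RRTA has $PE^*\to0$ if $\mathrm{SNR}\ge(p/n)^{(1+\theta)n/q}$. It has $PE^*\to1$ if $\mathrm{SNR}\le(p/n)^{(1-\theta)n/q}$.

4) With $\tilde\Gamma$ in place of $\Gamma$, RRTA has $PE^*\to0$, and RRT with fixed $\alpha$ has $\limsup PE^*\le\alpha$.

*Proof.* See Appendix F. ∎

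### C. Matrices with small depths

**Theorem 5.**

1) Let $X$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $w$, with columns not renormalized. Then (1) holds for OMP when the probability is over both $X$ and $w$.

2) Let $X$ be deterministic, and run OMP or OLS. With probability at least $1-\alpha$, either $\mathcal S_{k_0}\ne\mathcal S$, or every $k>k_0$ with $\delta_k<1$ satisfies
$$\|r^{k-1}\|^2-\|r^k\|^2\le\frac{(ek)^{\delta_k}}{1-\delta_k}\,2\sigma^2\log\frac{2p}\alpha .$$

*Proof.* See Appendix G. ∎

### D. Consequences for existing results: A discussion

*Remark 1.* Theorem 3 and (2) disprove (1). They also disprove the RRT guarantees in [2, Theorems 3, 5(b) and 6(b)], two of which are restated in [1, Lemma 3]. In the setting of Section III-B, [1, Theorem 2] says that a bounded SNR suffices for RRM. This is disproved by Theorem 4.

*Remark 2.* The high SNR consistency of RRM and RRTA [1, Theorems 1 and 3] remains true. Since $k\binom pk\le2^p(p-k+1)$, inequality (3) gives (1) with $1-2^p\alpha$ on the right. The consistency proofs only need this probability to approach one as $\alpha\to0$ with $p$ fixed.

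*Remark 3.* Part 1 of Theorem 5 covers the random matrices simulated in [1], which is consistent with the good results reported there. Part 2 shows that energy drops of order $\sigma^2k\log p$ require $\delta_k$ not to stay bounded away from one. A RIC condition of order $k_0+1$ cannot exclude this, because the algorithm runs for $k_{\max}$ steps.

## IV. Explicit examples

Both examples are analytical, and both have $\beta=0$.

### A. A matrix with $p=2n$

In Lemma 3 of Appendix B, take one-dimensional blocks and
$$\mathcal U_g=\{(\pm\sqrt{1-1/g},\ \pm1/\sqrt g)\}.$$
Then $R_G=G^{-1/2}\sum_g|z_g|$. Put $G=k_{\max}-3$ and apply Lemma 5(1). This uses at most $4G+2\le2n$ columns. By the law of large numbers, whp,
$$RR(k_{\max})^2\le1-2/\pi+o(1),$$
whereas $\Gamma^\alpha(k_{\max})\to1$ for fixed $\alpha$. So (1) fails even at the aspect ratio simulated in [1].

### B. Equicorrelated columns

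The failure of (1) does not need a contrived matrix. Fix $0<\varrho<1$ and $p=\lfloor n^a\rfloor$ with $a>1/\varrho$. Let
$$X_j=\sqrt\varrho\,e+\sqrt{1-\varrho}\,\phi_j,$$
where $e$ is a unit vector and the $\phi_j$ are independent and uniform on the unit sphere of $e^\perp$.

Whp all pairwise inner products are $\varrho+o(1)$. By the usual estimate for Gaussian extremes, the largest and smallest values of $X_j^Tw$ are $\pm(1+o(1))\Lambda$, where $\Lambda^2=2(1-\varrho)\sigma^2\log p$.

Step 1 selects one extreme $i$. The opposite extreme $j$ then has
$$|X_j^Tr^1|=|X_j^Tw-(X_j^TX_i)X_i^Tw|=(1+\varrho+o(1))\Lambda.$$
Every remaining column has squared projected norm $1-\varrho^2+o(1)$. Hence $L(2)\ge(1+\varrho-o(1))\log p$ for both OMP and OLS. This exceeds $\log(k_{\max}p/\alpha)=(1+1/a+o(1))\log p$. By (2), the RRT threshold is crossed whp at the second step.

## V. Conclusion

In the worst case, greedy selection gives no protection against spurious drops in the residual. The counting correction is necessary to first order for OMP when $k=o(n)$. Omitting it can raise the SNR needed by RRTA from any diverging value to $\exp(\Theta(n\log n))$.

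Three questions remain open: the sharp constant for OLS, the sharp constant for OMP when $k/n$ has a limit in $(0,1/2)$, and the SNR thresholds when $p\gg n^3$.

## Appendix A: Proofs of Lemmas 1 and 2

Put $\nu=n-k$, and let $B$ be the Beta function. A change of variables gives
$$F_k(x^2)=\frac{x^\nu}{B(\nu/2,1/2)}\int_0^1s^{\nu/2-1}(1-x^2s)^{-1/2}\,ds.$$
The integral lies between $2/\nu$ and $B(\nu/2,1/2)\le\pi$. This proves the two bounds. Then (2) follows from $RR(k)^\nu=e^{-L(k)}$ and $k_{\max}(p-k+1)\ge n^2/4\ge2n$.

For Lemma 2, fix $J\supseteq\mathcal S$ of size $k-1$ and $j\notin J$ such that $X_{J\cup\{j\}}$ has full column rank. Then
$$\|(I-P_{J\cup\{j\}})y\|^2\big/\|(I-P_J)y\|^2$$
has distribution function $F_k$. On the event in (3), $(\mathcal S_{k-1},t_k)$ is such a pair, and there are at most $k\binom pk$ pairs. This proves (3). A union bound over $k$, Lemma 1 and $\binom pk\le(ep/k)^k$ give the other claims. ∎

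## Appendix B: The construction for OMP

Near collinearity was used to expose a data dependent direction in [7, Example 6.2] and [8, Sec. 4]. The recursion (5) below is akin to the tower of variables used in [10] to approximate a Euclidean norm. The new point is that OMP can be made to carry out this recursion itself.

Write $\mathbb R^N=\mathrm{span}(e_1,\dots,e_G)\oplus H$, where the $e_g$ are orthonormal and the sum is orthogonal. Let $B_1,\dots,B_G$ be mutually orthogonal subspaces of $H$, called blocks. For $z\in\mathbb R^N$, let $z_H$ and $z_g$ be its projections on $H$ and $B_g$.

Let $\mathcal U_g$ be a nonempty finite set of unit vectors $(c,u)\in\mathbb R\times B_g$. We require it to be *symmetric*, that is, invariant under each of $c\mapsto-c$ and $u\mapsto-u$. Define
$$R_0=0,\qquad R_g=\max_{(c,u)\in\mathcal U_g}\big(cR_{g-1}+u^Tz\big).\tag{5}$$
By the Cauchy–Schwarz inequality, $R_g^2\le\sum_{i\le g}\|z_i\|^2$.

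**Lemma 3.** For every $\eta\in(0,1)$ there is a matrix $V$ with at most $\sum_g|\mathcal U_g|$ columns, not normalized, such that OMP on $z\sim\mathcal N(0,I_N)$ satisfies, with probability at least $1-\eta$,
$$RR(G+1)^2\le1-R_G^2/\|z_H\|^2+\eta.$$
This holds for any way of breaking ties.

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa^{2G}\ge1-\eta/2$. Write $\zeta_g=e_g^Tz$. Choose $\lambda>0$ so small that, with probability at least $1-\eta/2$, all $\zeta_g$ are nonzero and
$$\lambda|\zeta_{g+1}|<(1-\kappa)|\zeta_g|\qquad(1\le g<G).\tag{6}$$
Put $e_0=0$. Group $g$ consists of the vectors
$$\tau\lambda^ge_g-\kappa c\lambda^{g-1}e_{g-1}+\epsilon u,\qquad\tau=\pm1,\quad(c,u)\in\mathcal U_g.$$
Each group is closed under negation, and $V$ keeps one vector from each opposite pair. OMP therefore maximizes the signed correlation over the full groups.

Fix $z$ in the event above and let $\epsilon\to0$. There are finitely many possible paths, so the limits below are uniform over them.

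*Order of selection.* Suppose that steps $1,\dots,g-1$ select from groups $1,\dots,g-1$ in order. The selected columns converge to a triangular basis of $\mathrm{span}(e_1,\dots,e_{g-1})$. Hence
$$r^{g-1}\to z-\sum_{i<g}\zeta_ie_i.\tag{7}$$
The limiting correlations are zero in earlier groups, and their maximum in group $g$ is $\lambda^g|\zeta_g|$. In a group $i>g$, by (6), they are at most
$$\lambda^i|\zeta_i|+\kappa\lambda^{i-1}|\zeta_{i-1}|<\lambda^{i-1}|\zeta_{i-1}|\le\lambda^g|\zeta_g|.$$
So for small $\epsilon$, step $g$ selects from group $g$, with $\tau=s_g:=\mathrm{sign}(\zeta_g)$. By induction this holds for all $g\le G$, and $r^G\to z_H$.

*Choice within a group.* Put $s_0=1$. By symmetry, group $g$ can be reparametrized as
$$x_g(\tau,c,u)=\tau s_g\lambda^ge_g-\kappa c\,s_{g-1}\lambda^{g-1}e_{g-1}+\epsilon u.$$
Let the selected vector be $x_g(1,c_g,u_g)$. Define $A_0=D_0=0$ and
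$$A_g=\kappa c_gA_{g-1}+u_g,\qquad D_g=s_g\lambda^ge_g+\epsilon A_g.$$
Since $A_{g-1}\perp B_g$, induction gives $\|\kappa cA_{g-1}+u\|\le1$ for all $(c,u)\in\mathcal U_g$. In particular, $\|A_g\|\le1$. Moreover,
$$x_g(\tau,c,u)=\tau s_g\lambda^ge_g-\kappa cD_{g-1}+\epsilon(\kappa cA_{g-1}+u).\tag{8}$$
Thus $D_g=x_g(1,c_g,u_g)+\kappa c_gD_{g-1}$ lies in the span of the first $g$ selected columns.

It follows that $r^{g-1}\perp D_{g-1}$. By (8), the pair $(c_g,u_g)$ therefore maximizes $(\kappa cA_{g-1}+u)^Tr^{g-1}$. Using (7),
$$A_g^Tz=\max_{(c,u)\in\mathcal U_g}\big(\kappa c\,A_{g-1}^Tz+u^Tz\big)+o(1).$$
The maximum in (5) is attained with $c\ge0$ and $u^Tz\ge0$. Substituting that pair and using induction gives $A_G^Tz\ge\kappa^GR_G-o(1)$.

*The last step.* By (8), modulo the span of the $G$ selected columns, $x_g(\tau,c,u)$ equals $\epsilon Q$, where
$$Q=-\tau A_g+\kappa cA_{g-1}+u,\qquad\|Q\|\le2.$$
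The vector $x_G(-1,c_G,u_G)$ has $Q=2A_G$. So the vector selected at step $G+1$ has $|Q^Tr^G|\ge2|A_G^Tr^G|$. The energy it removes is at least
$$(Q^Tr^G)^2/\|Q\|^2\ge(A_G^Tr^G)^2.$$
If OMP halts instead, then $A_G^Tr^G=0$ and the same lower bound holds. Since $r^G\to z_H$,
$$\liminf_{\epsilon\to0}\big(1-RR(G+1)^2\big)\ge\kappa^{2G}\frac{R_G^2}{\|z_H\|^2}\ge\frac{R_G^2}{\|z_H\|^2}-\frac\eta2.$$
This holds pointwise on an event of probability at least $1-\eta/2$. A sufficiently small deterministic $\epsilon$ therefore proves the lemma. ∎

The next lemma supplies sets for which (5) loses little energy.

**Lemma 4.** There is an absolute constant $C_0\ge2$ with the following property. For $b\ge1$, $0<\rho<1$ and $0<\xi\le1/2$, there is a symmetric set $\mathcal U$ of at most $C_0b^4\rho^{-b}\log(1/\xi)$ unit vectors in $\mathbb R\times\mathbb R^b$ such that, for all $R\ge0$ and $z\in\mathbb R^b$,
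$$R^2+\|z\|^2-\max_{\mathcal U}(cR+u^Tz)^2\le\rho^2\|z\|^2+\xi^2(R^2+\|z\|^2).\tag{9}$$

*Proof.* We use Rogers' theorem [11]: a ball of radius $T>1$ in $\mathbb R^b$ can be covered by $O(b^{5/2}T^b)$ unit balls, with an absolute implied constant. For $b<9$ this follows from the volume bound $(3T)^b$.

Let $s_j=\xi(1+1/b)^j$. For each $j\ge0$ with $s_j\le1/\xi$, cover the ball of radius $s_{j+1}$ by balls of radius $\rho s_j$. There are $O(b\log(1/\xi))$ such $j$, and each needs $O(b^{5/2}\rho^{-b})$ balls. Let $\mathcal C$ consist of all the centres and $0$. Every $v$ with $\xi\le\|v\|\le1/\xi$ is within $\rho\|v\|$ of $\mathcal C$. Set
$$\mathcal U=\big\{(\pm1,\pm v)/\sqrt{1+\|v\|^2}:v\in\mathcal C\big\}.$$
The left side of (9) is the squared distance from $(R,z)$ to the nearest line spanned by an element of $\mathcal U$. There are three cases.

- If $\|z\|\le\xi R$, the point $(R,0)$ gives at most $\xi^2R^2$.
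- If $\xi R<\|z\|\le R/\xi$, approximate $z/R$ by $v\in\mathcal C$. The point $R(1,v)$ gives at most $\rho^2\|z\|^2$.
- Otherwise put $R'=\xi\|z\|>R$ and approximate $z/R'$ by $v\in\mathcal C$. The point $R'(1,v)$ gives at most $(\xi^2+\rho^2)\|z\|^2$. ∎

Use Lemma 4 in block $g$ with precision $\rho_g$ and a common $\xi$. Summing (9) over $g$ yields
$$R_G^2\ge\sum_{g=1}^G\big(1-\rho_g^2-G\xi^2\big)\|z_g\|^2.\tag{10}$$

It remains to obtain unit norm columns and, when needed, small coherence.

**Lemma 5.** Let $V$ be an $N\times p'$ matrix and let $\eta\in(0,1)$. Say that a matrix with $d+N$ rows *simulates* $V$ on the input $(z',z)$ if OMP has residual $(0,z)$ after $d$ steps and afterwards has the residuals of OMP on $(V,z)$, padded with zeros. For a standard Gaussian input:

1) With $d=2$, some matrix with $p'+2$ unit norm columns simulates $V$ with probability at least $1-\eta$.

2) Let $0<\mu<1$, $p''\ge p'$ and $p''>d>4\mu^{-2}\log p''$. Some matrix with $p''$ unit norm columns and coherence at most $\mu$ simulates $V$ with probability at least $1-\eta-dp'/p''$.

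*Proof.* We use *plain* columns $(\phi,0)$ and $p'$ *carrier* columns
$$\big(\sqrt{1-t^2\|V_j\|^2}\,\phi_j,\ tV_j\big),$$
where the vectors $\phi,\phi_j\in\mathbb R^d$ have unit norm and $t>0$ is small.

If the first $d$ selections are plain, they span $\mathbb R^d\times\{0\}$. The projected columns are then $0$ and $(0,tV_j)$, so the matrix simulates $V$. If the first $d$ selections at $t=0$ are plain strict maximizers, they are unchanged for all small $t$. It suffices to bound the probability of this event at $t=0$, and then to choose $t$ so that at most $\eta/2$ is lost.

1) Take plain vectors $(\cos\psi,\pm\sin\psi)$ and $\phi_j=(1,0)$, with $\psi=\eta/2$. The first selection is strictly plain when $|z_2'|>|z_1'|\tan(\psi/2)>0$, which has probability $1-\psi/\pi$. At the second step, the other plain column and the carriers have correlations in the ratio $\sin2\psi/\sin\psi>1$.

2) Draw $p''$ independent uniform unit vectors. Each pair satisfies $\mathbb P(|\phi_i^T\phi_j|\ge\mu)\le2e^{-d\mu^2/2}$, so the coherence is below $\mu$ with positive probability. Almost surely, no $\phi_i\pm\phi_j$ with $i\ne j$ lies in the span of $d-1$ of the other vectors. Fix a realization with both properties.

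The first $d$ selections on $z'$ are then almost surely strict. The probabilities that individual columns are among these selections sum to $d$. Use the $p'$ least likely columns as carriers. The probability that a carrier is selected is at most $dp'/p''$. The coherence remains below $\mu$ for small $t$. ∎

Repeating a column changes no residual. A matrix from part 1 can therefore be padded to any larger number of columns.

## Appendix C: Proof of Theorem 1

By scale invariance, take $\sigma=1$. Set
$$G=k-3,\quad m=\dim H=n-k+1,\quad M=p/k,\quad\ell=\log M,$$
$$b=\lceil m/G\rceil\le n/G,\quad b'=\min(b,\lceil\ell^2\rceil),\quad\xi=\frac1{kM^2},\quad\eta=\min(M^{-4},1/n).$$
Define $\rho$ by $C_0b'^4\rho^{-b'}\log(1/\xi)=M$. Then $\rho\ge1/M$, and the hypothesis on $p$ gives
$$b'\log(1/\rho)=\ell-O(\log\ell+\log\log k)=(1-o(1))\ell.$$

Use Lemma 4 with this $\rho$ on $G$ blocks of dimension at most $b'$, specified below. Lemmas 3 and 5(1) give a matrix with $2+G+m=n$ rows and at most $GM+2\le p$ columns. Step $G+1$ of Lemma 3 becomes step $k$.

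*Case $b'=b$.* Let the blocks partition $H$. By (10), whp $RR(k)^2\le\rho^2+2M^{-4}\le\rho^2(1+2M^{-2})$. Since $b\le\lceil\ell^2\rceil$, we have $M^{-2}=o(\ell/b)$. Hence
$$\log(1/RR(k))\ge(1-o(1))\,\ell/b\ge(1-o(1))\,k\ell/n.$$

*Case $b'<b$.* Now $Gb'\le m$, so all blocks can have dimension $b'=\lceil\ell^2\rceil$. We have $1-\rho^2=(2-o(1))\ell/b'$, and $G\xi^2\le M^{-4}$ is negligible in comparison. Whp,
$$\sum_g\|z_g\|^2\big/\|z_H\|^2=(1+o(1))\,Gb'/m.$$
Also $\eta=o(G\ell/m)$. By (10), whp,
$$\log(1/RR(k))\ge\tfrac12\big(1-RR(k)^2\big)\ge(1-o(1))\,G\ell/m\ge(1-o(1))\,k\ell/n.$$

Multiplying by $n-k$ completes the proof in both cases. ∎

## Appendix D: Proof of Theorem 2

*The matrix.* Put $G=k-1$, $\kappa=1/20$, $\theta=\kappa^2/100$ and $b=\lfloor c_1\min\{n/k,\log(p/k)\}\rfloor$. For a small absolute $c_1>0$, we have $G(b+1)\le n$ and $2k(3/\theta)^b\le p$.

Take orthonormal vectors $f_1,\dots,f_G$ and subspaces $B_1,\dots,B_G$ of dimension $b$, all mutually orthogonal. Let $\mathcal W_g=-\mathcal W_g$ be a $\theta$-net of the unit sphere of $B_g$ with at most $2(3/\theta)^b$ points. With $f_0=0$, group $g$ consists of the columns
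$$u+\kappa Z_g,\qquad u\in\mathcal W_g,\qquad Z_g=f_g-\tfrac12f_{g-1}.$$
OLS is unaffected by column scaling, so normalization can be ignored. Columns outside group 1 have norm $\nu=(1+5\kappa^2/4)^{1/2}$. One more group is added at the end of the proof.

*The noise.* Scale $w$ so that $\sigma^2=1/b$, and let $w_g$ be its projection on $B_g$. If $C$ is large enough, Gaussian tail bounds and a union bound show that whp
$$\big|\|w_g\|-1\big|\le\theta\quad\text{and}\quad|f_g^Tw|\le\theta\qquad\text{for all }g.$$
Work on this event. Let $u_g$ be the almost surely unique maximizer of $u^Tw$ over $\mathcal W_g$. Then $1-2\theta\le u_g^Tw\le1+\theta$ and $\|w_g-u_g\|\le2\theta$.

*The first step.* Call the quantity maximized by OLS the score. The best score in group 1 is at least $(1-2\theta)/\sqrt{1+\kappa^2}$. All other scores are at most $(1+2\theta)/\nu$, which is smaller. The winner is $\pm u_1+\kappa Z_1$. Replacing $w$ by $-w$ if necessary, we may assume that the sign is positive.

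*Induction.* Suppose that the first $g$ selections are $x_i=u_i+\kappa Z_i$ for $i\le g$. Their Gram matrix is $I+\kappa^2T$, where $T$ is the Gram matrix of $Z_1,\dots,Z_g$. The matrix $T$ satisfies $T\succeq I/4$, and its absolute row sums are at most $9/4$.

Let $\gamma$ be the least squares coefficients. Since $|x_i^Tw-1|\le3\theta$, the normal equations give $\|\gamma-\mathbf 1\|_\infty\le3\theta+\frac94\kappa^2\|\gamma\|_\infty$. Hence $\|\gamma-\mathbf 1\|_\infty\le3\kappa^2$. With $\gamma_{g+1}=0$, it follows that
$$f_i^Tr^g=f_i^Tw-\kappa\big(\gamma_i-\tfrac12\gamma_{i+1}\big)\le-\kappa/3\qquad(i\le g).\tag{11}$$
If $g<G$, the scores at the next step are as follows.

- *Group $g+1$.* All its columns have the same projected norm, which lies in $[1,\nu]$. By (11), $Z_{g+1}^Tr^g\ge\kappa/6-\theta\ge\kappa/7$. So its unique best column is $x_{g+1}=u_{g+1}+\kappa Z_{g+1}$, with score at least $(1-2\theta+\kappa^2/7)/\nu>(1+2\theta)/\nu$.
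- *Groups $i>g+1$.* Their columns are orthogonal to all selected columns. Their scores are at most $(1+2\theta)/\nu$.
- *Groups $i\le g$.* Modulo the selected span, a column equals $v=u-u_i\in B_i$. We have $|v^Tr^g|\le\|v\|\,\|w_i-\gamma_iu_i\|\le4\kappa^2\|v\|$. Among the selected columns, only $x_i$ can be correlated with $v$. Hence $\|P_{\mathcal S_g}v\|^2\le\|v\|^2/(1+\kappa^2/4)$, and the projected norm is at least $\kappa\|v\|/3$. The score is at most $12\kappa<1/\nu$.

So OLS selects $x_1,\dots,x_G$ in order, and (11) holds for $g=G$.

*The last step.* Let $f=G^{-1/2}\sum_gf_g$. For each column $x$ of group $G$, add the column $x+\epsilon f$. The total is at most $2k(3/\theta)^b\le p$ columns, and we pad with repeats.

As $\epsilon\to0$, the score of each new column in the first $G$ steps converges to that of its original, whose projected norm is at least one. So for small $\epsilon$ the first $G-1$ selections are unchanged, and step $G$ selects $x_G$ or $x_G+\epsilon f$. The other of these two then equals $\pm\epsilon f$ modulo the selected span.

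Step $k=G+1$ therefore removes energy at least $(f^Tr^G)^2$. By (11), the limit of this quantity is at least $G\kappa^2/9$. Choose a deterministic $\epsilon$ so that it is at least $G\kappa^2/10$ whp. Since $\|w\|^2\le2n/b$ whp,
$$L(k)\ge\frac{n-k}2\big(1-RR(k)^2\big)\ge\frac{n-k}{n}\cdot\frac{\kappa^2Gb}{40}\ge c\min\{n,k\log(p/k)\}.\qquad∎$$

## Appendix E: Proof of Theorem 3

1) The function $k\log(ep/k)$ increases for $k\le p$. By (4) with $\alpha=1/n$, with probability at least $1-1/n$,
$$L(k)\le\frac{n+1}2\log\frac{2ep}n+3\log n\qquad(k_{\min}<k\le k_{\max}).\tag{12}$$
Divide by $n-k\ge(n-1)/2$ and use $2e<6$.

2) Set
$$d=\lceil5\mu^{-2}\log p\rceil,\qquad G=k_{\max}-k_0-d-1,\qquad m=\dim H=n-k_{\max}+1.$$
Then $k_0+d+G+m=n$, and $h=m-G$ is positive and $O(\log n)$. Partition $H$ into $G-h$ blocks of dimension one and $h$ blocks of dimension two. Apply Lemma 4 with $\xi=1/p$ and, respectively, with the precisions
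$$\rho'=\frac np\log^3n,\qquad\rho''=\frac{\log^2n}{\sqrt p}.$$
Lemma 3 with $\eta=p^{-2}$ gives a matrix $V$ whose number of columns is
$$p'=O(\log n)\big(n/\rho'+h/\rho''^2\big)=O(p/\log^2n).$$

Lemma 5(2) with $p''=p-k_0$ gives a matrix $X'$ of coherence at most $\mu$. It simulates $V$ whp, because $dp'/p''\to0$. Let $X^*=\mathrm{diag}(I_{k_0},X')\in\mathcal M_n$.

Let $\omega$ be the fraction of $\|z_H\|^2$ in the two-dimensional blocks. Its mean is $2h/m$, so $\omega\le(\log^2n)/n$ whp by Markov's inequality. Since $p\le n^3$, this gives $\rho''^2\omega\le\rho'^2$. By (10), whp the squared ratio at step $d+G+1$ of OMP on $X'$ and pure noise is at most
$$\rho'^2+\rho''^2\omega+G\xi^2+\eta\le3\rho'^2.$$
Let $\mathcal E_n$ be this event for the last $n-k_0$ coordinates of $w/\sigma$.

Now suppose that $\|w\|<\beta_{\min}/2$. An unselected column of $\mathcal S$ has absolute correlation above $\beta_{\min}/2$, while columns outside $\mathcal S$ have at most $\|w\|$. So $\mathcal S_{k_0}=\mathcal S$, and OMP continues on $X'$ with pure noise. Since $k_0+d+G+1=k_{\max}$, the claim follows. ∎

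## Appendix F: Proof of Theorem 4

All estimates are uniform over $\mathcal M_n$. We use the following result of [9]: if the coherence is at most $\mu<1/(2k_0-1)$ and $\|w\|<\beta_{\min}(1-(2k_0-1)\mu)/2$, then $\mathcal S_{k_0}=\mathcal S$.

Since $\delta_{k_0}\le1/2$, we have $\|X\beta\|\asymp1$ and $\|(I-P_J)X\beta\|\ge\beta_{\min}/\sqrt2$ for $J\subsetneq\mathcal S$. Whp, both $\|w\|$ and $\|(I-P_{\mathcal S})w\|$ are $(1+o(1))\sigma\sqrt n\asymp\mathrm{SNR}^{-1/2}\to0$. So whp $\mathcal S_{k_0}=\mathcal S$, inequality (12) holds, and
$$RR(k)\asymp1\ \ (k<k_0),\qquad RR(k_0)\asymp\mathrm{SNR}^{-1/2},\qquad RR(k)\ge\frac n{6p}\ \ (k>k_0).\tag{13}$$
In particular,
$$\log(1/\alpha^*)=\frac q2\log\mathrm{SNR}+O(\log n).\tag{14}$$

For large $n$, (13) gives $L(k_0)\ge\frac n4\log\mathrm{SNR}$. This exceeds $\log\big(k_{\max}k_0\binom p{k_0}/\alpha\big)$ both for fixed $\alpha$ and for $\alpha=\alpha^*$. By Lemma 1, $RR(k_0)<\tilde\Gamma^\alpha(k_0)\le\Gamma^\alpha(k_0)$ at these levels. A thresholding rule then succeeds unless a later ratio crosses its threshold.

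Put $L^*=\frac n2\log(p/n)$. By (12) and Theorem 3(2), whp,
$$\max_{k>k_0}L(k)\le(1+o(1))L^*\ \text{ for every }X,\qquad L(k_{\max})\ge(1-o(1))L^*\ \text{ for }X^*.\tag{15}$$

1) Here $\log(k_{\max}p/\alpha)=o(L^*)$. By (2) and (15), RRT on $X^*$ returns $\hat k=k_{\max}$ whp.

2) Under the first condition, (13) shows that $RR(k_0)$ is the smallest ratio whp. Under the second, (13) and Theorem 3(2) give $RR(k_{\max})<RR(k_0)$ on $X^*$ whp.

3) Under the first condition, (14) gives $\log(1/\alpha^*)\ge(1+\theta-o(1))L^*$. By (15) and the second implication of (2), no ratio after $k_0$ crosses its threshold. Under the second condition, $\log(k_{\max}p/\alpha^*)\le(1-\theta+o(1))L^*$. By (15) and the first implication of (2), RRTA on $X^*$ returns $k_{\max}$ whp.

4) The claim for RRT follows from Lemma 2. For RRTA, fix $\alpha\in(0,1)$. Whp $\alpha^*\le RR(k_0)^q\le\alpha$, and the thresholds increase with the level. Lemma 2 gives $\limsup PE^*\le\alpha$, and $\alpha$ is arbitrary. ∎

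## Appendix G: Proof of Theorem 5

1) We use the Khatri–Šidák inequality [12]: under a centred Gaussian law, $\mathbb P(\mathcal K\cap\mathcal A)\ge\mathbb P(\mathcal K)\mathbb P(\mathcal A)$ whenever $\mathcal A$ is a symmetric slab and $\mathcal K$ is a finite intersection of symmetric slabs.

Fix $k$ and an ordered list $J=(j_1,\dots,j_{k-1})$ of distinct indices containing $\mathcal S$. Let $\mathcal E_J$ be the event that these are the first $k-1$ selections. Condition on $w$ and $X_J$. This fixes $y$ and the residuals $r^0,\dots,r^{k-1}$ along the list.

If OMP restricted to $X_J$ does not follow the list, then $\mathcal E_J$ has conditional probability zero. Otherwise, up to ties of probability zero, $\mathcal E_J$ is the event that every other column lies in
$$\mathcal K=\{x:|x^Tr^{i-1}|\le|X_{j_i}^Tr^{i-1}|\ \text{for}\ 1\le i<k\}.$$
Membership in $\mathcal K$ depends only on the component of $x$ in $\mathrm{span}(y,X_J)$, which almost surely has dimension $k$.

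Let $x^\perp$ be the remaining component, and let $\hat r=r^{k-1}/\|r^{k-1}\|$. Adding the column $x$ would give the squared ratio
$$W(x)=\frac{\|x^\perp\|^2}{\|x^\perp\|^2+(x^T\hat r)^2}.$$
For a Gaussian column $x$, $W(x)$ has distribution function $F_k$. Given $x^\perp$, the event $W(x)>s$ is a symmetric slab. Applying the inequality conditionally on $x^\perp$ and taking complements gives
$$\mathbb P(x\in\mathcal K,\ W(x)\le s)\le\mathbb P(x\in\mathcal K)\,F_k(s).$$
The $p-k+1$ remaining columns are independent. A union bound over them yields
$$\mathbb P\big(\mathcal E_J,\ RR(k)\le\Gamma^\alpha(k)\big)\le\mathbb P(\mathcal E_J)\,\alpha/k_{\max}.$$
The events $\mathcal E_J$ partition $\{k>k_{\min}\}$. Summing over $J$ and $k$ proves (1).

2) With probability at least $1-\alpha$,
$$\|X^T(I-P_{\mathcal S})w\|_\infty^2\le2\sigma^2\log(2p/\alpha).$$
Assume this and $\mathcal S_{k_0}=\mathcal S$. We may also assume that the algorithm performs $k$ steps.

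Put $\delta=\delta_k$ and $E_j=\|r^{k-j}\|^2-\|r^k\|^2$. For both algorithms, step $k-j+1$ removes energy at least $\|X^Tr^{k-j}\|_\infty^2$. At most $j$ entries of $X_{\mathcal S_k}^Tr^{k-j}$ are nonzero. As in the usual analysis of greedy selection [13],
$$E_j=\|P_{\mathcal S_k}r^{k-j}\|^2\le\frac j{1-\delta}\|X^Tr^{k-j}\|_\infty^2\le\frac j{1-\delta}(E_j-E_{j-1}).$$
For $j\ge2$ this rearranges to
$$\frac{E_{j-1}}{j-1}\le\Big(1+\frac\delta{j-1}\Big)\frac{E_j}j.$$
Iterate up to $j=k-k_0$ and use $\prod_{i<k}(1+\delta/i)\le(ek)^\delta$. Then
$$E_1\le(ek)^\delta\frac{E_{k-k_0}}{k-k_0}\le\frac{(ek)^\delta}{1-\delta}\|X^Tr^{k_0}\|_\infty^2.$$
Since $r^{k_0}=(I-P_{\mathcal S})w$, this is the claimed bound. ∎
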